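# Minimal Penalties for Model-free Envelope Dimension Selection with a Vector Parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** The full Grassmannian (FG) criterion of Zhang and Mai selects the envelope dimension from $\sqrt n$-consistent estimators when the number $p$ of variables is fixed. We determine how far this model-free guarantee extends when $p$ grows. We consider a bounded vector parameter, an enveloping matrix with eigenvalues bounded above and below, and $p^2=o(n)$. Suppose the estimators are known only to have entrywise mean squared error $O(1/n)$, uniformly over orthonormal coordinates. Then overselection is uniformly avoided if and only if the penalty per dimension is of larger order than $p^{4/3}/n$. For the sample mean and covariance of i.i.d. data whose projections have uniformly bounded fourth moments, the threshold is $p^{6/5}/n$. Both thresholds exceed the order $p/n$ above which normal data are safe. In the first setting we also find the worst-case overselection probability, up to constants, for every true dimension $u$ and every sufficiently small penalty. In that setting $p^{4/3}/n$ is also the minimax separation for all selectors based on the two estimators, and the FG criterion attains it.

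## 1 Introduction

Envelopes reduce the variance of a multivariate estimator by discarding directions that are immaterial to the parameter. They were introduced for linear regression by Cook et al. (2010) and freed from any particular model by Cook and Zhang (2015). Their use requires a choice of the envelope dimension $u$.

Schott (2013) studied likelihood ratio tests for $u$ under normality. Zhang and Mai (2018) dispensed with the likelihood. They add a penalty proportional to $\log(n)/n$ for each dimension and ask only for $\sqrt n$-consistent input estimators. Eck and Cook (2017) and Eck (2020) use such criteria to average over dimensions. These guarantees hold at a fixed parameter with $p$ fixed, while high-dimensional work such as Zhu and Su (2020) addresses sparse estimation. We know of no published result that gives the necessary penalty as a function of $p$ and $u$ under moment conditions alone.

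In this paper we find that penalty for a vector parameter. An envelope of dimension $u$ imposes $p-u$ constraints, so counting parameters suggests that noise can improve the fit by about $(p-u)/n$ at most. Under moment conditions alone, this count is too small by an unbounded factor.

There are three contributions, each under the boundedness conditions of Section 3.1. First, for generic $\sqrt n$-consistent estimators, the count $p-u$ must be replaced by

$$\psi(p,u)=(p-u)\min\{u+1,\ (p-u)^{1/3}+\log^2p\}.$$

The upper bound holds for all penalties, and the matching examples cover penalties up to order $(u+1)^{-2}$. The maximum of $\psi$ over $u$ has order $p^{4/3}$. Second, this loss is not a defect of the FG criterion: when $p^2=o(n)$, every function of the same estimators needs a gap of larger order than $p^{4/3}/n$ to be uniformly consistent. Third, for i.i.d. sample moments with bounded fourth moments and $p^2=o(n)$, the exact exponent for overselection is $6/5$.

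Related questions have been studied for other models. Minimal penalties were investigated by Birgé and Massart (2007), and information criteria for high-dimensional principal components by Bai et al. (2018). Drton (2009) describes nonstandard likelihood ratios at singularities. Chardon et al. (2026) determine a worst-case excess over the parameter count in logistic regression. Our proofs borrow the distance to uncontrollability (Eising, 1984), the graph representation of invariant subspaces (Stewart, 1973), relative eigenvalue perturbation bounds (see Jirak and Wahl, 2023), and the decomposition of Hoeffding (1948). It is well known that a few long observations can dominate the error of a sample covariance matrix (see Srivastava and Vershynin, 2013). In our examples, such an error is tuned to interact with one eigenvalue of the envelope.

## 2 Review of envelopes and the FG criterion

**Definition 1.** For a symmetric $p\times p$ matrix $A$ and $b\in\mathbb R^p$, the envelope $\mathcal E_A(b)$ is the smallest $A$-invariant subspace containing $b$.

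The envelope is spanned by the nonzero projections of $b$ onto the eigenspaces of $A$ (Cook et al., 2010). We call the corresponding distinct eigenvalues *material*. Their number is the envelope dimension.

Let $u=\dim\mathcal E_M(\theta)$, and let $\hat M$ (symmetric) and $\hat\theta$ estimate $M$ and $\theta$. For a $p\times k$ matrix $\Gamma$ with orthonormal columns, put

$$J_n(\Gamma)=\log\det(\Gamma^T\hat M\Gamma)+\log\det\{\Gamma^T(\hat M+\hat\theta\hat\theta^T)^{-1}\Gamma\},$$

with $J_n=0$ for $k=0$. Let $\hat D_k=\min_\Gamma J_n(\Gamma)-J_n(I_p)$. The FG selector with penalty $\lambda>0$ is

$$\hat u_\lambda=\arg\min_{0\le k\le p}\ (\hat D_k+\lambda k).$$

Ties are broken arbitrarily, and the selector is arbitrary if $\hat M$ is not positive definite. Zhang and Mai take $\lambda=C_*\log(n)/n$ for a constant $C_*$.

Write $D_k$ for the population version of $\hat D_k$. It vanishes exactly when $k\ge u$. We call $\Delta=D_{u-1}$ the *gap*, with $\Delta=\infty$ if $u=0$.

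## 3 Minimal Penalties

### 3.1 A distance formulation

Throughout, $c$ and $C$ are positive absolute constants whose values may change. We write $\|\cdot\|$ for the Euclidean or operator norm and $A-x$ for $A-xI$. We assume

$$I\preceq M\preceq3I,\qquad\|\theta\|\le1.\tag{3.1}$$

Our dimension-free form of $\sqrt n$-consistency is that, for all unit vectors $v,w$,

$$n\,\mathbb E\{v^T(\hat M-M)w\}^2\le\kappa,\qquad n\,\mathbb E\{v^T(\hat\theta-\theta)\}^2\le\kappa.\tag{3.2}$$

Let $\mathcal P_u$ be the class of parameters with envelope dimension $u$, together with laws of the estimators, that satisfy (3.1) and (3.2). By Markov's inequality, the event

$$\mathcal G=\{I/2\preceq\hat M\preceq4I,\ \|\hat\theta\|\le2\}$$

has probability at least $1-5\kappa p^2/n$.

For a subspace $\mathcal W$ with orthogonal projection $Q$, define

$$\operatorname{def}(\mathcal W)=\|(I-Q)AQ\|_F^2+\|Qb\|^2,\qquad d_k^2(A,b)=\min_{\dim\mathcal W=p-k}\operatorname{def}(\mathcal W).$$

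The *radius* of $(A,b)$ on a subspace $\mathcal S$ is the largest $\rho$ such that

$$\|(A-x)w\|^2+(b^Tw)^2\ge\rho^2\|w\|^2\quad\text{for all }w\in\mathcal S,\ x\in\mathbb R.$$

If $\mathcal S$ is not specified, it is the envelope.

**Lemma 1.**

(a) On $\mathcal G$, $\ d_k^2(\hat M,\hat\theta)/256\le\hat D_k\le4d_k^2(\hat M,\hat\theta)$. The same holds in the population.

(b) Suppose $\mathcal S$ is $A$-invariant, contains $b$, has dimension $s$, and gives radius $\rho>0$. Then $\mathcal S=\mathcal E_A(b)$, $\ d_k^2\ge(s-k)\rho^2$ and $d_{s-1}=\rho$. The material eigenvalues are at least $2\rho$ apart.

(c) $|d_k(A,b)-d_k(A',b')|\le\|A-A'\|_F+\|b-b'\|$.

(d) If $W^TW\succeq I/4$, then $\operatorname{def}(\operatorname{span}W)\le4(\|AW-WK\|_F^2+\|W^Tb\|^2)$ for every square matrix $K$.

### 3.2 Selection from generic estimators

**Theorem 1.** Let $0\le u<p$.

(a) For every member of $\mathcal P_u$ and every $\lambda>0$,

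$$\Pr(\hat u_\lambda>u,\ \mathcal G)\le C\,\frac{\kappa\,\psi(p,u)}{n\lambda}.$$

(b) If $\lambda\le c/(u+1)^2$, then some member of $\mathcal P_u$ has $\Pr(\mathcal G)=1$ and

$$\Pr(\hat u_\lambda>u)\ge\min\Big\{1,\ c\,\frac{\kappa\,\psi(p,u)}{n\lambda}\Big\}.$$

Part (a) needs no condition on the gap or on the spacing of eigenvalues. Evaluating $J_n$ at the true envelope gives the simple bound with $(p-u)(u+1)$ in place of $\psi$. The theorem shows that this bound is sharp until $u$ reaches order $p^{1/3}$, and that it is not sharp beyond that order. At the other extreme, $u=p-1$ imposes a single constraint but costs $\log^2p$.

The next result concerns exact selection and covers every competing rule, including the 1D criterion of Zhang and Mai.

**Theorem 2.**

(a) For every $u$ and every member of $\mathcal P_u$ with gap $\Delta\ge C\lambda$,

$$\Pr(\hat u_\lambda\ne u,\ \mathcal G)\le C\kappa p^{4/3}/(n\lambda).$$

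(b) Let $0<\Delta_0\le cp^{-2/3}$. For every function $\tilde u$ of $(\hat M,\hat\theta)$, there are $u$ and a member of $\mathcal P_u$ with gap at least $\Delta_0$ such that

$$\Pr(\tilde u\ne u)\ge\min\{1,\ c\kappa p^{4/3}/(n\Delta_0)\}.$$

### 3.3 Selection from sample moments

Now let $Y_1,\dots,Y_n$ be i.i.d. with mean $\theta$ and covariance $M$ satisfying (3.1), and suppose

$$\mathbb E\{v^T(Y_1-\theta)\}^4\le\kappa\quad\text{for all unit }v.\tag{3.3}$$

Let $\hat\theta$ be the sample mean and $\hat M$ the sample covariance with divisor $n$. Then (3.2) holds with $C\kappa$ in place of $\kappa$. The structure of sample moments lowers the exponent.

**Theorem 3.**

(a) For each $\alpha\in(0,1)$ there is a constant $C_\alpha$ such that $\lambda\ge C_\alpha\kappa p^{6/5}/n$ implies $\Pr(\hat u_\lambda>u,\ \mathcal G)\le\alpha$.

(b) Suppose $p\ge2$, $\kappa\ge30$, $n\ge Cp^2$ and $\lambda\le cp^{-4/5}$. Then some distribution satisfying (3.1) and (3.3), with $u=\lfloor p^{2/5}\rfloor$, has

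$$\Pr(\hat u_\lambda>u,\ \mathcal G)\ge c\min\{1,\ \kappa p^{6/5}/(n\lambda)\}.$$

By comparison, if (3.2) holds with fixed $\kappa$ and $\|\hat M-M\|=O_p(\sqrt{p/n})$, as for normal data, then $n\lambda/p\to\infty$ prevents overselection. This is checked at the end of Appendix A.

### 3.4 Role of the penalty

**Corollary 1.** Fix $\kappa\ge30$, and let $p\ge2$ and $p^2=o(n)$.

(a) The overselection probability tends to zero uniformly over $\bigcup_u\mathcal P_u$ if and only if $n\lambda/p^{4/3}\to\infty$.

(b) It tends to zero uniformly in the setting of Section 3.3 if and only if $n\lambda/p^{6/5}\to\infty$.

(c) Some function of $(\hat M,\hat\theta)$ is uniformly consistent over the members of $\bigcup_u\mathcal P_u$ with gap at least $\Delta_n$ if and only if $n\Delta_n/p^{4/3}\to\infty$. In that case the FG selector with $\lambda=\Delta_n/C$ is uniformly consistent.

Sufficiency follows from the upper bounds and $\Pr(\mathcal G)\to1$. For necessity, suppose the relevant ratio is bounded along a subsequence. Then $p^2=o(n)$ supplies the smallness conditions of the lower bounds, where in Theorem 1 we take $u=\lfloor p^{1/3}\rfloor-1$.

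For the original penalty $C_*\log(n)/n$, the conditions in (a) and (b) become $p=o\{(\log n)^{3/4}\}$ and $p=o\{(\log n)^{5/6}\}$. No fixed choice of $C_*$ extends either range.

These are worst-case statements, and the gaps in our examples shrink with $n$. Theorem 2(b) does not cover rules that see more than the two estimators. For sample moments we determine the overselection threshold only, and not the smallest gap that permits exact selection.

## 4 Examples

### 4.1 Generic envelopes

Write $m=p-u$. We construct a pair $(A,b)$ and a random perturbation $(E,z)$. For $u=0$, take $A=E=0$, $b=0$, and $z$ uniform on the unit sphere. For $u\ge1$, take $z=0$ and

$$Ae_l=l\,e_l\quad(1\le l\le u),\qquad b=e_1+\dots+e_u.$$

It remains to specify $E$, and $A$ on the orthogonal complement of $e_1,\dots,e_u$.

**Example I.** Let $A$ vanish on the complement, and put $L=\min(u,\lfloor m^{1/3}\rfloor)$. Independently, draw $j$ uniformly from $\{1,\dots,L\}$ and $f$ uniformly from the unit sphere of the complement. Set

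$$E=jff^T+\tfrac14(fe_j^T+e_jf^T).$$

The first term moves an immaterial direction onto a material eigenvalue, and the second splits that eigenvalue. Their entrywise second moments have orders $L^2/m^2$ and $1/(mL)$, which balance at $L=m^{1/3}$.

**Example II.** Suppose $N=\lfloor u/m\rfloor\ge2$. Give an orthonormal basis $f_1,\dots,f_m$ of the complement the eigenvalues $(i-1)N+1$, $1\le i\le m$. Draw $i$ uniformly and put $f=f_i$. For notation only, shift the spectrum and relabel so that $f$ has eigenvalue $0$ and $e_l$ has eigenvalue $l$. With $B$ a large absolute constant, set

$$E=-\gamma ss^T,\qquad s=f+\sum_{l=0}^{N-1}s_le_l,\qquad\gamma=\frac1{B+\log N}.$$

Put $k_j=B+\log\{1+\min(|j|,2N)\}$. The $s_l$ are independent random signs, conditioned on

$$\Big|\sum_{l\ne j}\frac{s_l}{l-j}\Big|\le\frac{k_j}{100}\quad\text{for all integers }|j|\le2N.\tag{4.1}$$

By Hoeffding's inequality, (4.1) fails with probability at most $\sum_{|j|\le2N}2e^{-ck_j^2}\le1/2$. In this example a harmonic sum over the material eigenvalues amplifies entries of size $1/\log N$ into a coupling of constant size.

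**Lemma 2.** For every $0\le u<p$, one of these constructions has the following properties.

(a) The norms of $A,b,E,z$ are at most $2(u+1)$.

(b) The pair $(A,b)$ has envelope dimension $u$, and $(A+E,b+z)$ always has envelope dimension $u+1$. Both have radius at least $c$.

(c) For unit $v,w$, both $\mathbb E(v^TEw)^2$ and $\mathbb E(v^Tz)^2$ are at most $C/\psi(p,u)$.

### 4.2 An independent sample

**Example III.** Take $u=\lfloor p^{2/5}\rfloor$, with $A$, $b$ and $f$ as in Example I. Draw $j$ uniformly from the integers in $[u/2,u]$. For $a>0$ and $0<\pi\le1$, let

$$v=\sqrt j\,f+\frac{e_j}{4\sqrt j},\qquad Y=ab+\varepsilon+\eta\sqrt{na}\,v.$$

Here $\varepsilon\sim N(0,2I+aA)$, and $\eta=\pm1$ with probability $\pi/(2n)$ each and is zero otherwise. The variables $f,j,\varepsilon,\eta$ are independent.

A single outlier now imitates the perturbation in Example I. Since $vv^T$ has rank one, it must also perturb the entry $(j,j)$. That extra cost changes the exponent to $6/5$.

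# Appendix

## A Some useful preparation

In each proof $B$ is a sufficiently large constant. Until $B$ is fixed, the constants $c,C$ do not depend on it. Put $\ell=1+\log p$, and write $|A|=(A^2)^{1/2}$.

*Overselection.* Since $\hat D_k\ge0$, on $\mathcal G\cap\{\hat u_\lambda>u\}$ we have

$$4d_{u-j}^2(\hat M,\hat\theta)\ge\hat D_{u-j}\ge(j+1)\lambda,\qquad0\le j\le u.\tag{A1}$$

*Merging.* Divide $\mathbb R$ into half-open cells of length $\delta$. Suppose the material eigenvalues occupy $u-k$ cells, and choose one representative in each. For $r\le k$, move $r$ of the others to their representatives, changing $A$ only on the envelope. This gives $A'$ with $\dim\mathcal E_{A'}(b)=u-r$ and $\|A-A'\|_F^2\le r\delta^2$. We call the case $r=k$ complete merging.

*Counting.* Let $T\ge\delta$ and $r\ge0$. Suppose at most $p$ numbers $a_l$ satisfy

$$\#\{l:|a_l-x|\le t\}\le10(r+t/\delta)\quad\text{for all }x\in\mathbb R,\ t\ge T.\tag{A2}$$

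Integrating the counting function, which is also at most $p$, gives

$$\sum_l\frac1{|a_l-x|+T}\le C\Big(\frac rT+\frac\ell\delta\Big),\qquad\sum_l\frac{T^2}{(|a_l-x|+T)^2}\le C\Big(r+\frac T\delta\Big).\tag{A3}$$

*Coordinates.* Write $A=\operatorname{diag}(A_1,A_0)$ and $b=(b_1,0)$. Here $A_1=\operatorname{diag}(a_1,\dots,a_u)$ holds the material eigenvalues and $A_0=\operatorname{diag}(\mu_1,\dots,\mu_m)$. For a perturbation $(E,z)$, put

$$H_x=\binom{A_1-x}{b_1^T},\qquad F=\binom{E_{11}}{z_1^T},\qquad\Xi=\binom{E_{10}}{z_0^T}=(\xi_1,\dots,\xi_m).$$

Unless stated otherwise, append a zero column to $H_x$, $F$ and $E_{01}$. They then act on $\mathbb R^{u+1}$ and ignore the last coordinate. Take a polar decomposition $H_x=O_xP_x$ with $O_x$ orthogonal. Since the square root is operator monotone,

$$P_x\succeq|A_1-x|\oplus0.$$

So if the material eigenvalues satisfy (A2), the bounds (A3) also hold with the eigenvalues of $P_x$ in place of $|a_l-x|$.

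*Unit noise.* Call $(E,z)$ a unit noise if $\mathbb E(v^TEw)^2\le1$ and $\mathbb E(v^Tz)^2\le1$ for all unit $v,w$. For deterministic matrices $P,Q$, summing over the rows of $P$ and the columns of $Q$ gives

$$\mathbb E\|PFQ\|_F^2\le2\|P\|_F^2\|Q\|_F^2.\tag{A4}$$

The same bound holds for $\Xi$, for $E$ and for the blocks of $E$.

**Lemma 3.** Let $1\le u<p$ and let $(E,z)$ be a unit noise. Suppose the material eigenvalues satisfy (A2) with $T\ge\max(m,\delta)$, and that $\sqrt m\,(r/T+\ell/\delta)$ is below a sufficiently small absolute constant. Then, with probability at least $3/4$, there is a $u\times m$ matrix $X$ such that, for the pair $(A+E,b+z)$,

$$T^2\|X\|_F^2+\operatorname{def}\Big(\operatorname{span}\binom XI\Big)\le Cm(r+T/\delta).$$

*Proof.* Put $h=r/T+\ell/\delta$ and $g=r+T/\delta$. Define

$$G_i=(P_{\mu_i}+T)^{-1},\qquad F_i=O_{\mu_i}^TF,\qquad y_i=O_{\mu_i}^T\xi_i.$$

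By (A3), $\operatorname{tr}G_i\le Ch$ and $T^2\operatorname{tr}G_i^2\le Cg$. By (A4) and Markov's inequality, the following bounds hold together with probability at least $3/4$:

$$\begin{aligned}
\textstyle\sum_i\|G_i^{1/2}F_iG_i^{1/2}\|^2&\le Cmh^2,&\textstyle T^2\sum_i\|G_iF_iG_i^{1/2}\|^2&\le Cmgh,\\
\textstyle\sum_i\|G_i^{1/2}y_i\|^2&\le Cmh,&\textstyle T^2\sum_i\|G_iy_i\|^2&\le Cmg,\\
\textstyle\sum_i\|E_{01}G_i^{1/2}\|^2&\le Cm^2h,&\|E_{00}\|&\le Cm.
\end{aligned}$$

By hypothesis the first sum is at most $1/4$. Hence $(G_i^{-1}+F_i)x_i=-y_i$ has a solution with $\|G_i^{-1/2}x_i\|\le2\|G_i^{1/2}y_i\|$. Using $x_i=-G_iy_i-G_iF_ix_i$ and $mh^2\le1$, we obtain

$$T^2\sum_i\|x_i\|^2\le Cmg+C(mgh)(mh)\le Cmg,$$

$$\sum_i\|E_{01}x_i\|^2\le C(m^2h)(mh)\le Cm^2.$$

Let $X$ have columns $x_i$ with the last coordinate deleted. Put $W=\binom XI$ and $K=A_0+E_{00}+E_{01}X$. The lower block of $(A+E)W-WK$ vanishes. Its upper block, stacked with the row $(b+z)^TW$, equals

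$$\big[(H_{\mu_i}+F)x_i+\xi_i\big]_{i\le m}-\binom{X(E_{00}+E_{01}X)}0.\tag{A5}$$

The $i$th column of the first term is $-TO_{\mu_i}x_i$. The second term has Frobenius norm at most $Cm\|X\|_F\le CT\|X\|_F$. Lemma 1(d) completes the proof. ∎

To check the remark after Theorem 3, rescale to unit noise and merge completely with $\delta=T=\sqrt p$, freeing $r$ dimensions. Take $x_i=-G_iy_i$, so that $\mathbb E\sum_i\|x_i\|^2\le C$. Since $\|E\|+\|z\|=O_p(\sqrt p)$, expression (A5) has Frobenius norm $O_p(\sqrt p)$. Thus $d_{u-r}^2=O_p\{(r+1)p\}$, and (A1) gives the claim.

## B Proof for Lemma 1

(a) Drop the hats and use the blocks determined by $\Gamma$ and $\mathcal W=\operatorname{span}(\Gamma)^\perp$. Let $S=M_{00}-M_{01}M_{11}^{-1}M_{10}$. The Schur determinant formula gives

$$J_n(\Gamma)-J_n(I)=\log\det(I+Z),\qquad Z=S^{-1/2}(M_{01}M_{11}^{-1}M_{10}+\theta_0\theta_0^T)S^{-1/2}.$$

Both $S$ and $M_{11}$ lie between $I/2$ and $4I$. Therefore $\operatorname{def}(\mathcal W)/16\le\operatorname{tr}Z\le4\operatorname{def}(\mathcal W)$ and $I+Z\preceq16I$. Now use $t/(1+t)\le\log(1+t)\le t$.

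(b) Let $w_i$ be an orthonormal basis of $\mathcal W$ that diagonalizes $QAQ$, with eigenvalues $x_i$. Then

$$\operatorname{def}(\mathcal W)=\sum_i\{\|(A-x_i)w_i\|^2+(b^Tw_i)^2\}\ge\rho^2\sum_i\|P_{\mathcal S}w_i\|^2\ge\rho^2(s-k).$$

In particular no smaller invariant subspace contains $b$. Adjoining to $\mathcal S^\perp$ a vector that attains the radius gives $d_{s-1}\le\rho$. For the spacing, take $w\perp b$ in the span of two material eigenvectors, and take $x$ midway between their eigenvalues.

(c) For fixed $\mathcal W$, $\operatorname{def}(\mathcal W)^{1/2}$ is a seminorm in $(A,b)$ that is at most $\|A\|_F+\|b\|$.

(d) Use the orthonormal basis $W(W^TW)^{-1/2}$ and the identity $(I-Q)WK=0$. ∎

## C Proof for Lemma 2

The case $u=0$ and the norm bounds are immediate. We use the following fact:

$$\text{if the material eigenvalues are }\tfrac12\text{ apart and all }|b_l|\in[\tfrac12,1],\text{ then }\rho\ge c.\tag{A6}$$

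Indeed, let $a_j$ be the material eigenvalue nearest to $x$. Cauchy–Schwarz gives $\sum_{l\ne j}|w_l|\le C\|(A-x)w\|$, and then $|w_j|\le2|b^Tw|+C\|(A-x)w\|$. This proves (A6) and settles the unperturbed pair.

*Example I.* The eigenvalue $j$ splits into $j\pm1/4$, each with coefficient $2^{-1/2}$, so (A6) applies. Since $L^3\le m$,

$$\mathbb E(v^TEw)^2\le C\{L^2/m^2+1/(mL)\}\le C/(mL).$$

This proves the lemma if $\log^2p\le m^{1/3}$, or if $p$ is below an absolute constant. In the remaining case $N\ge\sqrt p$, and we use Example II.

*Example II.* The $m$ possible supports of $s$ are disjoint, and conditioning on (4.1) at most doubles the expectation of a nonnegative variable. Thus $\mathbb E(v^Ts)^4\le C/m$, and so $\mathbb E(v^TEw)^2\le C/(m\log^2p)$.

The space $\mathcal S=\mathcal E_A(b)\oplus\operatorname{span}(f)$ is invariant under $A+E$. We show that the radius on $\mathcal S$ is at least $\epsilon=1/(6B)$. Otherwise there are a unit $w\in\mathcal S$ and a real $x$ with

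$$(A-x)w=y+\tau s,\qquad\tau=\gamma s^Tw,\qquad\|y\|\le\epsilon,\qquad|b^Tw|\le\epsilon.$$

Let $j$ be an integer nearest to $x$, and let $w^*$ be the component of $w$ in the kernel of $A-j$. On $\mathcal S$, let $R$ vanish on that kernel and equal $(A-x)^{-1}$ on its complement. Then

$$w=w^*+R(y+\tau s),\qquad\|R\|+\|Rs\|+\|Rb\|\le C.$$

Also $s^TRs=\sum_{0\le l<N,\ l\ne j}(l-j)^{-1}+O(1)$. Estimating this harmonic sum gives

$$\gamma^{-1}-s^TRs\ge k_j-C\ge k_j/2,$$

and for $j=0$ the left side is at most $2B$. Taking the inner product of $w$ with $s$ yields

$$\tau(\gamma^{-1}-s^TRs)=s^Tw^*+O(\epsilon).\tag{A7}$$

Since $|s^Tw^*|\le\sqrt2$, we get $|\tau|\le4/k_j$, and hence $\|w^*\|\ge0.99$.

The sum in (4.1) is at most $1$ in absolute value when $|j|>2N$. So for every $j$,

$$|b^Tw^*|\le C\epsilon+|\tau|(k_j/100+C)\le0.1.$$

If $j\ne0$, then $|b^Tw^*|=\|w^*\|$, a contradiction.

If $j=0$, write $w^*=\beta_1f+\beta_2e_0$, where $|\beta_2|\le0.1$ and $|\beta_1|\ge0.9$. Then (A7) gives $|\tau|\ge1/(4B)$. The coordinates along $f$ and $e_0$ satisfy

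$$-x\beta_1=y_f+\tau,\qquad-x\beta_2=y_0+\tau s_0.$$

Eliminating $x$ gives $0.8|\tau|\le\epsilon$, again a contradiction. Lemma 1(b) now identifies $\mathcal S$ as the envelope. ∎

## D Proof for Theorem 1

(a) Let $\pi>0$ be the probability in question. Condition on the event, and multiply the parameters and estimators by $(n\pi/\kappa)^{1/2}$. This gives a pair $(A,b)$ and a unit noise $(E,z)$. With $\Lambda=n\pi\lambda/(4\kappa)$, (A1) says that almost surely

$$d_{u-j}^2(A+E,b+z)\ge(j+1)\Lambda,\qquad0\le j\le u.\tag{A8}$$

We must show that $\Lambda\le C\psi(p,u)$.

The expected defect of $\mathcal E_A(b)^\perp$ is at most $m(u+1)$, so $\Lambda\le m(u+1)$. It remains to prove $\Lambda\le C\delta^2$ for $u\ge1$, where

$$\delta=B(m^{2/3}+\sqrt m\,\ell).$$

We may assume $\Lambda>2\delta^2$.

*Step 1: the spectrum is sparse.* Suppose the $p$ eigenvalues of $A+E$ occupy $p-k$ cells. Moving them to one representative per cell shows that $d_{p-k}^2\le k\delta^2$. If $k\ge2m$, this contradicts (A8) with $j=k-m$. Thus, almost surely, every interval $[x-t,x+t]$ contains at most $2m+2t/\delta+2$ eigenvalues of $A+E$.

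We transfer this bound to $A$. Fix $x$, and put

$$T_0=Bm+\delta,\qquad G=(|A-x|+t)^{-1},\qquad h(t)=\operatorname{tr}G.$$

Suppose $t\ge T_0$ and $h(t)\le1/2$. Since $\mathbb E\|G^{1/2}EG^{1/2}\|_F^2\le h(t)^2$, we have $\pm E\preceq(|A-x|+t)/2$ with positive probability. The functions $y\mapsto y\pm(|y-x|+t)/2$ are increasing. So by Weyl's monotonicity principle, the ordered eigenvalues $\alpha_l$ of $A$ and $\tilde\alpha_l$ of $A+E$ then satisfy

$$|\tilde\alpha_l-\alpha_l|\le(|\alpha_l-x|+t)/2.\tag{A9}$$

Together with (A3) for $A+E$, this gives

$$\#\{l:|\alpha_l-x|\le t\}\le2m+6t/\delta,\qquad h(t)\le C(m/t+\ell/\delta)\le C/B<1/2.$$

The continuous function $h$ tends to zero and, by the last display, never equals $1/2$ on $[T_0,\infty)$. Hence the counting bound holds for all $t\ge T_0$ and all $x$.

*Step 2: merge and rotate.* Let the material eigenvalues of $A$ occupy $u-k$ cells, and merge $r=\min(k,m)$ of them to obtain $A'$. The remaining material eigenvalues satisfy (A2) with $T=(r+1)T_0$. If $r=k$, this holds because there is at most one per cell. If $r=m$, it follows from Step 1.

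The complement of the new envelope has dimension at most $2m$, and $\sqrt{2m}\,(r/T+\ell/\delta)\le C/B$. Lemmas 3 and 1(c) therefore give, with positive probability,

$$d_{u-r}^2(A+E,b+z)\le Cm(r+T/\delta)+2r\delta^2\le C(r+1)\delta^2.$$

Now (A8) with $j=r$ gives $\Lambda\le C\delta^2$.

(b) Take the construction of Lemma 2 and $0<a\le1/\{4(u+1)\}$. Put $M=2I+aA$ and $\theta=ab$. With probability

$$\pi=\min\{1,\ c\kappa\psi(p,u)/(na^2)\},$$

let $(\hat M,\hat\theta)=(M+aE,\theta+az)$. Otherwise let the estimators be exact. This is a member of $\mathcal P_u$, and the estimators themselves always satisfy (3.1).

On the perturbed outcomes, Lemma 1 gives $\hat D_{u+1}=0$ and $\hat D_k\ge ca^2(u+1-k)$ for $k\le u$. Choose $a^2=B\lambda$, which the hypothesis on $\lambda$ permits. Then $\hat u_\lambda=u+1$ on these outcomes. ∎

## E Proof for Theorem 2

(a) Theorem 1 handles overselection, since $\psi\le Cp^{4/3}$. Suppose $\pi=\Pr(\hat u_\lambda<u,\ \mathcal G)>0$, and condition and rescale as in Appendix D. By Lemma 1, the radius of the scaled population pair satisfies $\rho^2\ge n\pi\Delta/(4\kappa)$. It therefore suffices to rule out $\rho\ge Bp^{2/3}$. Assume that this inequality holds.

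The material eigenvalues are $2\rho$ apart, so Lemma 3 applies with $r=0$, $\delta=\rho$ and $T=\max(p,\rho)$. Also $\|\Xi\|\le Cp$ with probability at least $7/8$. Hence, with probability at least $5/8$, there is $\mathcal W=\operatorname{span}\binom XI$ with

$$\|X\|\le C/B,\qquad\|\Xi X^T\|+\operatorname{def}(\mathcal W)^{1/2}\le C\rho/B.\tag{A10}$$

If $u=p$, take $\mathcal W=\{0\}$.

Next use $H_x$ and $F$ without padding, so that $O_x$ has orthonormal columns. Put $G_l=(|A_1-a_l|+\rho)^{-1}$. Then $\operatorname{tr}G_l\le C\ell/\rho$. Since $P_{a_l}\succeq\rho I$ and $P_{a_l}\succeq|A_1-a_l|$, we have $P_{a_l}\succeq G_l^{-1}/2$. By (A4) and $p\ell^2/\rho^2\le C/B^2$, with probability at least $7/8$,

$$\|G_l^{1/2}E_{11}G_l^{1/2}\|\le\tfrac18,\qquad\|G_l^{1/2}O_{a_l}^TFG_l^{1/2}\|\le\tfrac18\quad\text{for all }l.$$

As in (A9), the first bound shows that the ordered eigenvalues of $A_1+E_{11}$ are within $\rho/8$ of those of $A_1$. The second gives $\|(H_{a_l}+F)w\|\ge3\rho\|w\|/8$. Considering separately whether or not $x$ is within $\rho/4$ of some $a_l$, we obtain

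$$\|(H_x+F)w\|\ge\rho\|w\|/8\quad\text{for all }x,w.\tag{A11}$$

Take an outcome on which (A10) and (A11) both hold. Vectors in $\mathcal W^\perp$ have the form $w=(w_1,-X^Tw_1)$. The upper block of $(A+E-x)w$, stacked with $(b+z)^Tw$, is

$$(H_x+F)w_1-\Xi X^Tw_1.$$

Delete the blocks of $A+E$ between $\mathcal W$ and $\mathcal W^\perp$, and delete the $\mathcal W$-component of $b+z$. By (A10), this changes the pair by at most $C\rho/B$ in Frobenius norm. By (A10) and (A11), the new pair has radius at least $\rho/20$ on $\mathcal W^\perp$. Lemma 1(b) and (c) now give

$$d_k(A+E,b+z)\ge\rho\sqrt{u-k}/30\quad(k<u),\qquad d_u(A+E,b+z)\le C\rho/B.$$

In the original scale, Lemma 1(a) yields $\hat D_k-\hat D_u\ge c\Delta(u-k)>\lambda(u-k)$ for all $k<u$. This contradicts underselection.

(b) Use the example of Appendix D with $u=\lfloor p^{1/3}\rfloor-1$ and $a^2=B\Delta_0$. Then $\psi(p,u)\ge cp^{4/3}$. The population pair and all the perturbed pairs satisfy (3.1) and have gap at least $\Delta_0$.

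If $\tilde u\ne u+1$ at some perturbed pair, take that pair as the truth and observe it exactly. The selector then errs with probability one. Otherwise it errs with probability at least $\pi$ in the example itself. ∎

## F Proof for Theorem 3

### F.1 The upper bound

Here the constants $C$ may depend on $\alpha$. We construct a nearly invariant subspace for each observation separately, and then add the corrections.

*Step 1: reduction.* We may assume $u<p<n$. Note that $\kappa\ge1$ and $M\preceq\sqrt\kappa\,I$. Multiply the parameters and estimators by $\sqrt{n/\kappa}$, and put

$$v^{(i)}=(n\kappa)^{-1/4}(Y_i-\theta),\qquad E=\sum_i\{v^{(i)}v^{(i)T}-\mathbb Ev^{(i)}v^{(i)T}\}.$$

The scaled estimators differ from $(A+E,b)$ by two terms arising from $\hat\theta-\theta$. Each has expected Frobenius norm at most $\sqrt p$.

Let $\delta=Bp^{3/5}$. By complete merging, Lemma 1(c) and (A1), it suffices to prove the following claim.

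> If $(A,b)$ is any pair with envelope dimension $u<p$ and at most one material eigenvalue per cell, then $d_u^2(A+E,b)\le Cp^{6/5}$ with probability at least $1-\alpha/2$.

This is trivial for $u=0$, so assume $u\ge1$. Let $v=(v_1,v_0)$ denote one of the $v^{(i)}$, and write $\|\xi\|_*=(n\mathbb E\xi^2)^{1/2}$. By (3.3) and Minkowski's inequality,

$$\|v^TKv\|_*\le\operatorname{tr}K\quad\text{for deterministic }K\succeq0.\tag{A12}$$

*Step 2: bounds for one observation.* Pad $v_1$ with a zero, and put $G_x=(P_x+\delta)^{-1}$. For $y\in p\mathbb Z$, define

$$\sigma_L(x)=v_1^TO_xG_xO_x^Tv_1,\qquad\sigma_R(x)=v_1^TG_xv_1,\qquad S_y=\sup_{|x-y|\le p}\{\sigma_L(x)+\sigma_R(x)\}.$$

With $t$ ranging over $\delta,2\delta,4\delta,\dots$, functional calculus gives

$$O_xG_xO_x^T\preceq4\sum_tt(H_xH_x^T+t^2)^{-1}.$$

The same holds for $G_x$, with $H_x^TH_x$ in place of $H_xH_x^T$. By (A3), each summand has trace at most $C\min(1/\delta,p/t)$. As a quadratic form, it changes by a factor of at most $3$ when $x$ moves by at most $t$. Applying (A12) on a grid of $C(1+p/t)$ points, we get

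$$\|S_y\|_*\le C\sum_t(1+p/t)^{1/2}\min(1/\delta,p/t)\le\frac{C(\sqrt{p/\delta}+\ell)}\delta\le\frac{Cp^{1/5}}\delta.$$

Next put

$$\omega_y=v_0^T\{I+(A_0-y)^2/p^2\}^{-1}v_0,\qquad\Theta=\sum_{y\in p\mathbb Z}S_y\omega_y.$$

By (A12), $\sum_y\|\omega_y\|_*\le Cp$. Cauchy–Schwarz then gives

$$n\mathbb E\Theta\le Cp^{6/5}/\delta.\tag{A13}$$

For a large constant $C_1$, let $\mathcal Y$ consist of the $y\in p\mathbb Z$ within $(C_1+1)p$ of the spectrum of $A_0$. It has at most $Cp$ elements. Call $v$ *regular* if

$$\|v\|^2\le C_1p,\qquad\sum_lv_{1l}^4\le Cp,\qquad\max_{y\in\mathcal Y}S_y\le Cp^{7/10}/\delta,\qquad\Theta\le Cp^{6/5}/\delta.$$

By Markov's inequality, the constants can be chosen independently of $B$ so that $v$ is irregular with probability at most $\alpha/(4n)$.

Replace the irregular vectors by zero, which preserves (A12) and (A13). With probability at least $1-\alpha/4$, this changes $E$ only by $n\mathbb E(vv^T1_{\rm irregular})$. By Cauchy–Schwarz, that matrix has operator norm at most $1$, and hence Frobenius norm at most $\sqrt p$. We may therefore assume that all vectors are regular.

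*Step 3: correction for one observation.* Let $A_v=A_0+v_0v_0^T$. Let $\nu=\sum_\phi(v_0^T\phi)^2\,\mathbf 1_{x_\phi}$ be the spectral measure of $v_0$, where $\phi$ runs over an orthonormal eigenbasis of $A_v$ and $\mathbf 1_{x_\phi}$ is the unit mass at its eigenvalue. Since $\|A_v-A_0\|\le Cp$, we have

$$p^2+(A_0-y)^2\preceq C\{p^2+(A_v-y)^2\}.$$

Inverting gives

$$\nu([y-2p,y+2p])\le C\omega_y.\tag{A14}$$

Fix $\phi$, with eigenvalue $x$. A nearest point $y\in p\mathbb Z$ to $x$ lies in $\mathcal Y$. Write $A_v-x=O'|A_v-x|$ with $O'$ orthogonal, and set

$$g=G_xO_x^Tv_1,\qquad h=(|A_v-x|+\delta)^{-1}O'^Tv_0,\qquad\sigma=v_1^Tg,\qquad\tau=v_0^Th.$$

Then

$$H_xg=v_1-\delta O_xg,\qquad(A_v-x)h=v_0-\delta O'h.\tag{A15}$$

With $\bar\tau=v_0^T(|A_v-x|+\delta)^{-1}v_0$, we have

$$\delta\|g\|^2\le S_y,\qquad|\sigma|\le S_y,\qquad\max(|\tau|,\ \delta\|h\|^2)\le\bar\tau\le C\omega_y/\delta+C.$$

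Moreover,

$$\sigma_R(x)\le\sum_l\frac{v_{1l}^2}{|a_l-x|+\delta}\le\frac C\delta\Big(\sum_lv_{1l}^4\Big)^{1/2}\le\frac{C\sqrt p}\delta.$$

Regularity therefore gives

$$\sigma^2\le\sigma_L(x)\sigma_R(x)\le C/B^2,\qquad|\sigma|\bar\tau\le C\Theta/\delta+C|\sigma|\le C/B.$$

So $s=-v_0^T\phi/(1+\sigma-\sigma\tau)$ satisfies $|s|\le2|v_0^T\phi|$.

Put $w_\phi=(sg,\ \phi-s\sigma h)$, deleting the padding from $g$. By (A15) and the choice of $s$, the multiples of $v_1$ and $v_0$ cancel in $(A+vv^T-x)w_\phi$. What remains is

$$\|(A+vv^T-x)w_\phi\|^2+(b^Tw_\phi)^2=\delta^2s^2(\|g\|^2+\sigma^2\|h\|^2)\le C\delta S_y(v_0^T\phi)^2.$$

The same upper bound holds for $\delta^2\|w_\phi-(0,\phi)\|^2$.

Let $W_0=\binom0I$ and $Z_v=\sum_\phi w_\phi\phi^T-W_0$. On $p\times m$ matrices, define the linear maps

$$\mathcal LW=\binom{AW-WA_0}{b^TW},\qquad\mathcal N_vW=vv^TW-Wv_0v_0^T.$$

A zero row is appended to $\mathcal N_vW$ when the two are added. Put $R_v=(\mathcal L+\mathcal N_v)(W_0+Z_v)$. Summing over $\phi$ and using (A14) gives

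$$\|R_v\|_F^2+\delta^2\|Z_v\|_F^2\le C\delta\Theta.$$

By (A13),

$$n\mathbb E\|R_v\|_F^2\le Cp^{6/5},\qquad\zeta:=n\mathbb E\|Z_v\|_F^2\le C/B^2.\tag{A16}$$

*Step 4: adding the corrections.* Use the subscript $i$ for $v=v^{(i)}$, a bar for expectation, and the superscript $\circ$ for centering. Put $Z=\sum_iZ_i^\circ$ and $\mathcal N=\sum_i\mathcal N_i^\circ$. Since $\mathcal LW_0=0$, expansion gives

$$(\mathcal L+\mathcal N)(W_0+Z)=\sum_iR_i^\circ+\sum_{i\ne j}\mathcal N_i^\circ Z_j^\circ-\mathcal N\bar Z_1-\bar{\mathcal N}_1Z+n\mathbb E(\mathcal N_1Z_1^\circ).\tag{A17}$$

By (A12) and Cauchy–Schwarz, $n\mathbb E\|\mathcal N_1W\|_F^2\le4p\|W\|_F^2$ for every fixed $W$. We bound the five terms on the right of (A17) in squared Frobenius norm.

- The first has expectation at most $Cp^{6/5}$, by (A16).
- In the second, summands are uncorrelated unless their unordered pairs of indices agree. Its expectation is at most $8p\zeta$.
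- The third and fourth each have expectation at most $4p\zeta$, by independence and Jensen's inequality.
- For the fifth, note that $\mathcal N_1$ is self-adjoint. For $\|W\|_F=1$, we have $n|\mathbb E\langle\mathcal N_1W,Z_1^\circ\rangle|\le(4p\zeta)^{1/2}$. So this term contributes at most $4p\zeta$.

Also $\mathbb E\|Z\|_F^2\le\zeta$. Hence, with probability at least $1-\alpha/4$, we have $\|Z\|\le1/2$ and the squared norm of (A17) is at most $Cp^{6/5}$. Lemma 1(d), with $W=W_0+Z$ and $K=A_0+E_{00}$, proves the claim. ∎

### F.2 The lower bound

In Example III, take

$$a^2=B^2\max(\lambda,p/n),\qquad\pi=\min\{1,\ c\kappa p^{6/5}/(na^2)\}.$$

The hypotheses ensure that $a(u+1)\le1/4$. The covariance of $Y$ is $M=2I+a(A+\pi\mathbb Evv^T)$. The matrix $\mathbb Evv^T$ is diagonal, and its material entries are at most $1/16$. Thus (3.1) holds and the envelope dimension is $u$. For unit $w$,

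$$\mathbb E(w^Tv)^4\le C(u^2/p^2+u^{-3})\le Cp^{-6/5}.$$

The Gaussian part of $w^TY$ has fourth moment at most $27$. The outlier part has fourth moment at most $C\pi na^2p^{-6/5}$. Since $\kappa\ge30$, Minkowski's inequality gives (3.3) when the constant in $\pi$ is small.

Exactly one outlier occurs with probability at least $\pi/3$. Condition on this event and on the outlier's vector $v$, and put $A^*=A+vv^T$. The block of $A^*$ on $(f,e_j)$ is

$$\begin{pmatrix}j&1/4\\1/4&j+1/(16j)\end{pmatrix}.$$

Its eigenvalues are within $0.3$ of $j$ and at least $1/2$ apart. Both eigenvectors have $e_j$-coordinate at least $1/2$ in absolute value. By (A6), $(A^*,b)$ has envelope dimension $u+1$ and radius at least $c$. Its envelope is the range of $A^*$. Since $\sum l^{-2}<\infty$, we can write $b=A^*y$ with $\|y\|\le C$.

For $n\ge p$ Gaussian vectors with covariance at most $3I$, the sample covariance has operator norm error at most $C\sqrt{p/n}$ with probability at least $0.9$ (Davidson and Szarek, 2001, Theorem II.13). Since $a\|v\|^2\le1$, the error of the sample mean and the cross terms involving the outlier have the same order. Put $\tilde A=(\hat M-2I)/a$ and $\tilde b=\hat\theta/a$. With conditional probability at least $1/2$, the event $\mathcal G$ holds and

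$$\|\tilde A-A^*\|+\|\tilde b-b\|\le\epsilon:=C/B.$$

Let $\mathcal S$ be spanned by the top $u+1$ eigenvectors of $\tilde A$, and let $Q$ project onto $\mathcal S^\perp$. By Weyl's inequality, $\|Q\tilde A\|\le\epsilon$, and $\tilde A\succeq I/2$ on $\mathcal S$. Using $b=A^*y$, we get $\|Q\tilde b\|\le C\epsilon$.

A unit vector in $\mathcal S$ has the form $\tilde Aw'$ with $\|w'\|\le2$, so it lies within $2\epsilon$ of the range of $A^*$. Therefore $(\tilde A,\tilde b-Q\tilde b)$ has radius at least $c-C\epsilon$ on $\mathcal S$. Lemma 1 gives

$$\hat D_{u+1}\le Ca^2/B^2,\qquad\hat D_k\ge ca^2(u+1-k)\quad(k\le u).$$

Since $a^2\ge B^2\lambda$, dimension $u+1$ beats every $k\le u$. Thus overselection and $\mathcal G$ occur together with probability at least

$$\pi/6\ge c\min\{1,\ \kappa p^{6/5}/(n\lambda)\}.\qquad∎$$
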